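\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\msign}{msign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Orth}{\mathrm{Orth}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
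\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}\newcommand{\bL}{\mathbf L}\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}\newcommand{\bV}{\mathbf V}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\Xout}{\bX_{\rm out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Gap-Free Stability for Orthogonalized Matrix Momentum:\\ Sharp Bounds for Every Data Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much the orthogonalized update of Muon can change, on average, when one sample is redrawn. For any sum of \(n\) independent random matrices with smaller dimension \(q\), the matrix sign moves by \(O(q^2/\sqrt n)\) in expected nuclear norm. The same bound holds for the whole system of singular vectors, up to relabeling. No spectral gap, moment or density is assumed. For \(J\) cubic Newton--Schulz steps, the mean squared change per singular direction is \(O(J/\sqrt n)\) in every dimension, although the Lipschitz constant is exponential in \(J\). A graded tridiagonal example shows that the first rate is sharp, and that the second is sharp once \(J\gtrsim\log(nq)\). For FedMuon with client sampling and analytic losses, we deduce stability and generalization bounds in which the inverse gap or Lipschitz constant enters only through its logarithm. At a fixed horizon \(T\), the worst-case stability rate is \(q^{T-1}/\sqrt n\) up to logarithms. For least squares and matrix factorization, the power of \(q\) is replaced by the aspect ratio.
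\end{abstract}

\section{Introduction}

Generalization bounds for Muon~\cite{jordan} and FedMuon~\cite{liu} are proved by comparing two runs whose training sets differ in one sample. The difficult step is the orthogonalization \(\bU\boldsymbol\Sigma\bV^\top\mapsto\bU\bV^\top\), which is discontinuous. Huang, Luo and Chen~\cite{mimuon} obtain \(O(1/(n\kappa^T))\) after \(T\) steps, where \(\kappa\) separates the singular values of the momentum. Chang et al.~\cite{chang} treat client sampling, with a bound that grows like the \(T\)-th power of the Lipschitz constant \(L_{\Orth}\) of the orthogonalizer. They also give a scalar example in which one replaced sample reverses the update, so uniform stability needs a gap or smoothing.

Their example is a majority vote decided by one ballot. For independent samples such ties are rare under every distribution: redrawing a random summand changes the sign of a sum with probability \(O(1/\sqrt n)\)~\cite{dw,peres}. We ask for the matrix counterpart of this fact. Perturbation theory does not supply it, because a sum of independent matrices can be arbitrarily ill-conditioned with probability one.

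We prove that the counterpart holds and find its exact form. Per singular direction, the scalar rate \(1/\sqrt n\) is multiplied by the number of spectral \emph{scales} that the orthogonalizer resolves. This number is \(q\) for the exact sign and about \(\log L_{\Orth}\) for regularized maps. The proofs use the algebraic degree of the momentum as a function of the sample where earlier proofs use its conditioning. Degree can also be propagated through local steps and server averaging, which leads to the bounds for FedMuon.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*]
\item We prove an assumption-free stability theorem for the singular vectors and the exact sign of a sum of independent matrices (Theorem~\ref{thm:exact}).
\item We prove dimension-free bounds, logarithmic in the Lipschitz constant, for smoothed polar and Newton--Schulz maps. A dimension-free bound also holds for the exact sign of fixed-point data (Theorem~\ref{thm:soft}). Theorem~\ref{thm:lower} shows that the factor \(q\) and the logarithm are necessary.
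\item We bound the stability and risk gap of FedMuon without a Lipschitz condition on all neighboring trajectories (Theorem~\ref{thm:horizon}, Corollary~\ref{cor:gen}). The exponent of \(q\) in the mean-square stability bound is optimal, and analyticity cannot be weakened to smoothness (Proposition~\ref{prop:horizon}).
\end{itemize}

\section{Related Work}

The closest works are \cite{chang,mimuon}. We keep the algorithm and the weighted risks of \cite{chang}, and use on-average stability~\cite{dw,be,lei} in place of uniform stability.

Classical perturbation bounds for singular subspaces and polar factors divide by a gap~\cite{wedin,li}. Resampling of eigenvectors has been analyzed for specific ensembles, for example the top eigenvector of a Wigner matrix~\cite{blz}. Theorem~\ref{thm:exact} holds for all ensembles with independent summands.

Our tools come from Boolean analysis. Peres~\cite{peres} bounded the noise sensitivity of halfspaces. OpenAI~\cite{openai} proved that the sign of a degree-\(k\) polynomial has average sensitivity at most \(8k\sqrt n\), the asymptotic Gotsman--Linial conjecture. Grebennikov~\cite{greb} bounded the total influence of scalar rational functions. Lemma~\ref{lem:frames} extends the theorem of \cite{openai} from signs to orthonormal frames, and its grading argument should be credited to that work. Lemma~\ref{lem:subspace} is a subspace-valued counterpart of \cite{greb}. Singular vectors are neither threshold functions nor rational functions of the data. The new step that handles them is to work on the \(q\)-fold cover of the cube formed by the singular values.

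The finite-horizon proof uses Newman's rational approximation~\cite{newman}, as Paturi and Saks did for threshold circuits~\cite{ps}, together with linearization by Schur complements~\cite{hms}. Its lower bound simulates a parity circuit of the type in \cite{srk}.

\section{Setup}

Parameters are \(d_1\times q\) matrices with \(d_1\ge q\); the other case follows by transposition. We write \(\norm\cdot_2\), \(\norm\cdot_F\) and \(\norm\cdot_*\) for the operator, Frobenius and nuclear norms. The letters \(c,C\) denote positive universal constants.

Client \(i\in[N]\) holds \(n_i\) samples \(z_{i,j}\sim\mathcal D_i\) and has weight \(p_i>0\), with \(\sum_ip_i=1\). Let \(\mathcal I\) be the set of the \(n=\sum_in_i\) indices \(a=(i,j)\), and let \(S=(z_a)_{a\in\mathcal I}\). With \(w_a=p_i/n_i\) and \(F_i(\bX)=\E_{z\sim\mathcal D_i}\ell(\bX,z)\), put
\[
F=\sum_ip_iF_i,\qquad \wh F_S(\bX)=\sum_aw_a\ell(\bX,z_a),\qquad n_{\rm eff}=\Big(\sum_aw_a^2\Big)^{-1}.
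\]
A superscript \((a)\) means that the \(a\)-th independent input has been replaced by an independent copy.

\subsection{Algorithm and Orthogonalization Maps}

For an SVD \(\bM=\sum_{j=1}^q\sigma_ju_jv_j^\top\) and an odd function \(\psi\), let \(\psi[\bM]=\sum_j\psi(\sigma_j)u_jv_j^\top\). The three maps of interest are
\[
\msign(\bM)=\sign[\bM],\qquad
\Orth_\lambda(\bM)=\bM(\bM^\top\bM+\lambda\bI)^{-1/2},\qquad
\Orth_{\rm NS}^J(\bM)=\psi_J\Big[\frac{\bM}{\norm\bM_F+\epsilon_{\rm ns}}\Big].
\]
Here \(\sign0=0\), \(\lambda,\epsilon_{\rm ns}>0\), and \(\psi_J\) is the \(J\)-fold iterate of \(s\mapsto(3s-s^3)/2\), with \(J\ge1\).

FedMuon starts from a fixed pair \((\bX^0,\bM^0)\) and runs \(R\) rounds. In each round, \(K\) selected clients copy the server state and make \(E\) local steps
\begin{equation}\label{eq:alg}
\bM\leftarrow\beta\bM+(1-\beta)\bG,\qquad
\wh\bM=\begin{pmatrix}\bM+\sigma\mathbf H\\ \sqrt\lambda\,\bI_q\end{pmatrix},\qquad
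\bO=\text{top \(d_1\) rows of }\msign(\wh\bM),\qquad
\bX\leftarrow\bX-\eta\bO .
\end{equation}
The matrix \(\bG\) is the client's full-batch or mini-batch gradient, \(\mathbf H\) is a fresh standard Gaussian matrix, \(\beta\in[0,1]\), \(\eta>0\), and \(\sigma,\lambda\ge0\). The server averages the models and the momenta, and \(\Xout\) is its last model. The choices \(\sigma=\lambda=0\), \(\sigma=0<\lambda\) and \(\lambda=0<\sigma\) give the exact sign, the smoothed polar map and the Gaussian-smoothed sign of \cite{chang}.

Put \(T=RE\) and \(\rho=\eta T\sqrt q\). All iterates lie in \(\mathbb B=\{\bX:\norm{\bX-\bX^0}_2\le\eta T\}\), a set of Frobenius radius \(\rho\).

\section{Theory}

\subsection{Assumptions}

The following assumptions are used only in Section~\ref{sec:horizon}.

\begin{assumption}\label{ass:basic}
The samples are independent. The participation schedule, the mini-batch indices and the Gaussian matrices are jointly independent of \(S\), and are shared by neighboring runs. On \(\mathbb B\), every \(\nabla\ell(\cdot,z)\) is bounded by \(G_{\max}\) and is \(L_g\)-Lipschitz in Frobenius norm. Also \(\norm{\bM^0}_F\le G_{\max}\).
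\end{assumption}

\begin{assumption}\label{ass:alg}
One of the following holds.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Analytic gradients.) There is an integer \(A\ge1\) such that, for every \(z\) and every integer \(m\ge1\), some polynomial map of degree at most \(Am\) is within Frobenius distance \(G_{\max}e^{-m}\) of \(\nabla\ell(\cdot,z)\) on \(\mathbb B\).
\item (Matrix-polynomial gradients.) Each local gradient is given by a formula with at most \(s\) leaves that uses sums, products, transposes and scalar multiples. Each leaf is \(\bX\) or a matrix \(\bC_0+\sum_j\bC_j(z_{i,j})\). All matrices have at most \(d\) rows and columns, where \(d\ge d_1\).
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:analytic}
Case (a) holds, with \(A\) depending only on \(\eta T/r_0\), if the gradients extend holomorphically to \(\{\norm{\operatorname{Im}\bX}_2<r_0\}\) with norm at most \(G_{\max}\); see Appendix~\ref{app:horizon}. This covers softmax classifiers with bounded inputs and the \(\tanh\) loss in the counterexample of \cite{chang}. Case (b) covers multi-output least squares and matrix factorization, with gradients \(\wh{\boldsymbol\Sigma}\bX-\wh\bB\) and \((\bX\bX^\top-\wh{\boldsymbol\Sigma})\bX\). Convexity is not assumed.
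\end{remark}

\begin{condition}\label{cond}
There are constants \(0<2\gamma\le\Gamma\) such that, with probability at least \(1-\alpha\), all singular values of all matrices \(\wh\bM\) in the run on \(S\) lie in \([2\gamma,\Gamma]\).
\end{condition}

\begin{remark}
The condition concerns a single run, and its event may depend on the data. For the smoothed polar map it holds with \(\gamma=\sqrt\lambda/2\), \(\Gamma=G_{\max}+\sqrt\lambda\) and \(\alpha=0\). For the Gaussian-smoothed sign it holds with \(\gamma=c\sigma/(nTK\sqrt q)\), \(\Gamma=G_{\max}+\sigma\sqrt{nTKd_1q}\) and \(\alpha=2/n\). This follows from Markov's inequality and the bound \(\Pr\{\sigma_{\min}(\bM+\sigma\mathbf H)\le t\}\le C\sqrt q\,t/\sigma\) for fixed \(\bM\)~\cite{sst,chang}.
\end{remark}

\subsection{Stability of One Orthogonalization Call}

Let \(\bG_1,\dots,\bG_n\) be arbitrary independent random \(d_1\times q\) matrices, let \(\bM_0\) be fixed, and set
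\begin{equation}\label{eq:sum}
\bM=\bM_0+\sum_{a=1}^n\bG_a .
\end{equation}
We compare systems of singular vectors by
\[
\mathsf d(\bM,\bM')=\min\sum_{j=1}^q\norm{u_jv_j^\top-u_j'v_j'^\top}_F .
\]
The minimum is over all SVDs of the two matrices, with the singular values listed in any order.

\begin{theorem}\label{thm:exact}
For every random matrix of the form \eqref{eq:sum},
\[
\frac1n\sum_{a=1}^n\E\,\mathsf d(\bM,\bM^{(a)})\le\frac{Cq^2}{\sqrt n},
\qquad
\frac1n\sum_{a=1}^n\E\norm{\msign(\bM)-\msign(\bM^{(a)})}_*\le\frac{Cq^2}{\sqrt n}.
\]
The second bound also holds for \(\Orth_\lambda\), uniformly in \(\lambda\).
\end{theorem}

Thus a typical pair of singular vectors moves by \(O(q/\sqrt n)\), whatever the distribution and the larger dimension. To state dimension-free bounds, define the sensitivity per singular direction,
\[
\cS(\Orth)=\frac1{nq}\sum_{a=1}^n\E\norm{\Orth(\bM)-\Orth(\bM^{(a)})}_F^2\in[0,4].
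\]

\begin{theorem}\label{thm:soft}
Let \(\bM\) have the form \eqref{eq:sum}.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If \(\norm\bM_2\le\Gamma\) almost surely, then \(\cS(\Orth_\lambda)\le C\min\{q,\log(2+\Gamma/\sqrt\lambda)\}/\sqrt n\).
\item For all \(J\) and \(\epsilon_{\rm ns}\), with no further assumption, \(\cS(\Orth_{\rm NS}^J)\le CJ/\sqrt n\).
\item If almost surely \(\norm\bM_2\le\Gamma\) and all entries of \(\bM\) lie in \(h\mathbb Z\), where \(h>0\), then \(\cS(\msign)\le C\big(\log(2+\Gamma/h)/\sqrt n\big)^{1/2}\).
\end{enumerate}
\end{theorem}

For comparison, the Lipschitz constant of the map in (ii) is at least \((3/2)^J/\epsilon_{\rm ns}\).

\begin{theorem}\label{thm:lower}
For all \(n\ge1\) and \(1\le k\le q\), there is a \(q\times q\) matrix of the form \eqref{eq:sum}, with i.i.d.\ two-valued summands and \(\norm\bM_2\le1\), such that
\[
\cS(\Orth)\ge c\min\{1,k/\sqrt n\}.
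\]
This holds for \(\Orth=\msign\), for \(\Orth_\lambda\) if \(\log(1/\sqrt\lambda)\ge C(k+\log n)\), and for \(\Orth^J_{\rm NS}\) if \(\epsilon_{\rm ns}\le1\) and \(J\ge C(k+\log(nq))\).
\end{theorem}

A difference \(\bY\) of two contractions satisfies \(\norm\bY_F^2\le2\norm\bY_*\). Theorems~\ref{thm:exact} and~\ref{thm:lower} therefore give, for all \(n\) and \(q\),
\[
\sup_{\bM}\cS(\msign)\asymp\min\{1,q/\sqrt n\}.
\]
The exact sign is stable for all distributions precisely when \(n\gg q^2\). Likewise, the worst case for Newton--Schulz is of order \(\min\{1,J/\sqrt n\}\) when \(C\log(2nq)\le J\le q\).

\begin{remark}[Mini-batch and client sampling]
Theorems~\ref{thm:exact} and~\ref{thm:soft} apply to the fresh randomness of every step, at any horizon and for any loss. Given the past, the momentum has the form \eqref{eq:sum} if the mini-batch is drawn with replacement. They also apply to a sum of fixed client matrices over a uniform set of \(K<N\) clients, when a random participant is exchanged with a random non-participant. In that case \(n=\min\{K,N-K\}\): draw \(n\) disjoint pairs of clients and \(K-n\) further clients, and then choose one member of each pair independently.
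\end{remark}

\subsection{Finite-Horizon Stability Bound}\label{sec:horizon}

Define the logarithmic factors
\[
\Lambda=\log\Big(2q+\frac{\Gamma+G_{\max}+\eta L_g}{\gamma}\Big),\qquad \cL=\Lambda\,(T\Lambda+\log n),
\]
and the amplification factor
\[
\Xi=\begin{cases}
K^{R-1}q^{T-1}(CA\cL^2)^T&\text{under Assumption~\ref{ass:alg}(a)},\\
(d/q)\,K^R(Cs\cL)^T&\text{under Assumption~\ref{ass:alg}(b)}.
\end{cases}
\]

\begin{theorem}\label{thm:horizon}
Under Assumptions~\ref{ass:basic} and~\ref{ass:alg} and Condition~\ref{cond}, every nonempty \(\cJ\subseteq\mathcal I\) satisfies
\begin{equation}\label{eq:second}
\frac1{|\cJ|}\sum_{a\in\cJ}\E\norm{\Xout-\Xout^{(a)}}_F^2\le\rho^2\Big(\frac{\Xi}{\sqrt{|\cJ|}}+8\alpha\Big).
\end{equation}
In case (a), we also have
\begin{equation}\label{eq:first}
\frac1{|\cJ|}\sum_{a\in\cJ}\E\norm{\Xout-\Xout^{(a)}}_F\le\rho\Big(\frac{Kq\,\Xi}{\sqrt{|\cJ|}}+4\alpha\Big).
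\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gen}
Suppose in addition that on \(\mathbb B\) the loss takes values in \([0,B_\ell]\) and is \(L_\ell\)-Lipschitz. Let \(\Phi=F(\Xout)-\wh F_S(\Xout)\) and \(\bar n=n_{\rm eff}/(1+\log n)\). Then
\[
\E\Phi^2\le\frac{2B_\ell^2}{n_{\rm eff}}+32L_\ell^2\rho^2\Big(\frac\Xi{\sqrt{\bar n}}+8\alpha\Big).
\]
In case (a), also \(|\E\Phi|\le L_\ell\rho\,(Kq\Xi/\sqrt{\bar n}+4\alpha)\).
\end{corollary}

To compare with \cite{chang,mimuon}, take balanced weights and \(\alpha\to0\), and fix everything except \(n\) and \(\gamma\). The earlier bounds stop decaying when the relevant gap, or \(1/L_{\Orth}\), falls to \(n^{-1/T}\). Corollary~\ref{cor:gen} still decays at \(\gamma=\exp(-n^{1/(9T)})\).

\begin{proposition}\label{prop:horizon}
Consider one client with full-batch gradients, the exact sign, \(\beta=0\), \(\eta=1\) and \(\bX^0=0\).
\begin{enumerate}[label=(\roman*),leftmargin=*]
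\item For \(T\ge2\), \(q\ge4T\) and every \(n\), there is a quadratic loss satisfying case (a) of Theorem~\ref{thm:horizon}, with \(A=1\), \(\alpha=0\) and \(\Lambda\le CT^2\log(nq)\), such that
\[
\E\norm{\Xout-\Xout^{(a)}}_F^2\ge\frac{c\rho^2}{T^3}\min\Big\{1,\frac{(q/4T)^{T-1}}{\sqrt n}\Big\}\qquad\text{for all }a.
\]
\item For \(T=2\), \(q=1\) and every \(n\), there is a smooth loss satisfying Assumption~\ref{ass:basic} with universal constants, and Condition~\ref{cond} with \(\alpha=0\) and \(\Lambda\le C\log(2n)\), such that \(\E\norm{\Xout-\Xout^{(a)}}_F\ge1\) for all \(a\).
\end{enumerate}
\end{proposition}

Appendix~\ref{app:cube} contains the two main lemmas. Appendix~\ref{app:call} proves Theorems~\ref{thm:exact} and~\ref{thm:soft}, Appendix~\ref{app:horizon} proves Theorem~\ref{thm:horizon} and Corollary~\ref{cor:gen}, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Conclusion}

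On average, orthogonalizing a sum of independent matrices is stable without a spectral gap. The worst-case cost is the number of spectral scales involved: \(q\) for the exact sign, and the logarithm of the Lipschitz constant for its regularized versions. For analytic losses, this logarithmic dependence persists through any fixed number of FedMuon rounds.

\appendix

\section{Auxiliary Lemmas on the Boolean Cube}\label{app:cube}

Let \(\Omega=\{\pm1\}^n\) and \(\chi(x)=\prod_ax_a\), and let \(x^a\) be \(x\) with coordinate \(a\) reversed. A function on \(\Omega\) has degree at most \(k\) if each of its entries is a polynomial of degree at most \(k\). Subscripts on \(\E\) denote uniform averages.

All upper bounds reduce to the cube. Given independent inputs \(Z_1,\dots,Z_n\), draw two independent copies \(Z_a^{\pm1}\) of each, and set \(Z(x)=(Z_a^{x_a})_a\). For every \(x\) and \(a\), the pair \((Z(x),Z(x^a))\) has the law of \((Z,Z^{(a)})\). We may therefore condition on the copies and average over \(x\). A sum \eqref{eq:sum} then becomes a matrix function \(\bM(x)\) of degree at most one.

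\begin{lemma}\label{lem:frames}
For each \(x\in\Omega\), let \(e_{x,1},\dots,e_{x,q}\) be orthonormal vectors in a fixed Euclidean space. Let \(f_1,\dots,f_q:\Omega\times[q]\to\R\). Suppose that \((f_b(x,j))_{b,j}\) is invertible for every \(x\), and that
\[
x\mapsto\sum_jf_b(x,j)f_{b'}(x,j)\,e_{x,j}
\]
has degree at most \(\delta\) for all \(b,b'\). Put \(m_a(x,j)=\max_l\ip{e_{x,j}}{e_{x^a,l}}\). Then
\[
\E_{x,j,a}\min\{1-m_a(x,j),\tfrac12\}\le4\delta/\sqrt n .
\]
\end{lemma}

\begin{proof}
Let \(\mathcal X=\Omega\times[q]\), with points \(\xi=(x,j)\) and \(\zeta=(y,l)\). Let \(V_k\subseteq\R^{\mathcal X}\) consist of the functions \(\sum_bg_b(x)f_b(x,j)\) with \(\deg g_b\le k\), and let \(V_{-1}=0\). By invertibility, the orthogonal projection \(\Pi_k\) onto \(V_k\cap V_{k-1}^\perp\) has rank \(q\binom nk\), and \(\sum_{k=0}^n\Pi_k=I\). Set \(D=\sum_k(2k-n)\Pi_k\).

\emph{Step 1: rows of \(D\).} Multiplication \(X_a\) by \(x_a\) is symmetric and orthogonal, and maps \(V_k\) into \(V_{k+1}\). Hence \(\Pi_kX_a\Pi_{k'}=0\) for \(|k-k'|>1\). With the unitary \(U=\sum_k\mathrm i^k\Pi_k\), a comparison of blocks gives
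\[
\mathrm i\,(DX_a-X_aD)=UX_aU^*-U^*X_aU .
\]
So \(DX_a-X_aD\) has operator norm at most \(2\). Its entries are \((y_a-x_a)D_{\xi\zeta}\), and therefore
\begin{equation}\label{eq:row}
\sum_{\zeta:\,y_a\ne x_a}D_{\xi\zeta}^2\le1\qquad\text{for all }\xi,a .
\end{equation}

\emph{Step 2: a coupling.} Put \(\omega_\xi=\chi(x)e_\xi\). Let \(W_p\) be multiplication by the \(p\)-th coordinate of \(\omega\), so that \(\sum_pW_p^2=I\). Then
\[
\mu(k,k')=|\mathcal X|^{-1}\sum_p\norm{\Pi_kW_p\Pi_{k'}}_F^2
\]
is a probability distribution whose two marginals are binomial \((n,\frac12)\). For \(g\in V_k\) and \(g'\in V_{k'}\), the number \(\ip g{W_pg'}\) is the sum over \(\Omega\) of \(\chi\) times a polynomial of degree at most \(k+k'+\delta\). Hence \(\mu(k,k')=0\) when \(k+k'+\delta<n\).

Under \(\mu\), the variables \(s=2k-n\) and \(t=2k'-n\) are symmetric with variance \(n\), and \(s+t+2\delta\ge0\). The function \(\phi(u)=u|u|\) satisfies \(\phi(u)+\phi(v)\ge(u+v)^2/2\) whenever \(u+v\ge0\). It also satisfies \(\phi(u+\delta)\le\phi(u)+2\delta|u|+\delta^2\). Consequently
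\[
2n+2\E st+4\delta^2=\E(s+t+2\delta)^2\le4\,\E\phi(s+\delta)\le8\delta\sqrt n+4\delta^2 .
\]
Since \(|\mathcal X|\,\E st=\sum_p\Tr(DW_pDW_p)\), this says
\begin{equation}\label{eq:anti}
-\frac1{|\mathcal X|}\sum_{\xi,\zeta}D_{\xi\zeta}^2\ip{\omega_\xi}{\omega_\zeta}\ge n-4\delta\sqrt n .
\end{equation}

\emph{Step 3: comparison.} For all \(\xi,\zeta\),
\[
-\ip{\omega_\xi}{\omega_\zeta}\le\sum_{a:\,y_a\ne x_a}\max\{m_a(\xi),\tfrac12\}.
\]
Indeed, the left side is nonpositive if \(y=x\), by orthonormality, and is at most \(m_a(\xi)\) if \(y=x^a\). In all other cases the right side is at least one. Substituting into \eqref{eq:anti} and using \eqref{eq:row} gives \(\sum_a\E_\xi\max\{m_a(\xi),\frac12\}\ge n-4\delta\sqrt n\), which is the claim.
\end{proof}

\begin{lemma}\label{lem:subspace}
Let \(\bN(x)\) have degree at most \(k\) and \(r\) columns, linearly independent at every \(x\in\Omega\). The orthogonal projection \(\bP(x)\) onto its range satisfies
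\[
\E_{x,a}\norm{\bP(x)-\bP(x^a)}_F^2\le8kr/\sqrt n .
\]
\end{lemma}

\begin{proof}
The operator \((\mathcal Ag)(x)=\sum_ag(x^a)\) multiplies multilinear monomials of degree \(l\) by \(n-2l\). Let \(\theta_1\ge\theta_2\ge\cdots\) be its \(r2^n\) eigenvalues on \(\R^r\)-valued functions. Let \(\theta_1'\ge\theta_2'\ge\cdots\) be the eigenvalues of its compression to the \(r2^n\)-dimensional space
\[
\mathcal V=\{g:g(x)\in\operatorname{range}\bN(x)\text{ for all }x\}.
\]
The functions \(\bN g\) with \(\deg g\le l\) form a subspace of \(\mathcal V\) of dimension \(r\sum_{i\le l}\binom ni\). On it the Rayleigh quotient is at least \(n-2l-2k\). The Courant--Fischer theorem gives \(\theta_j'\ge\theta_j-2k\) for all \(j\).

Multiplication by \(\chi\) preserves \(\mathcal V\) and anticommutes with \(\mathcal A\), so both spectra are symmetric about zero. Hence \(|\theta_j'-\theta_j|\le2k\). Computing the squared Frobenius norm of the compression by blocks, we get
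\[
\sum_{x,a}\Tr\big(\bP(x)\bP(x^a)\big)=\sum_j\theta_j'^2\ge\sum_j(\theta_j^2-4k|\theta_j|)\ge r2^n(n-4k\sqrt n).
\]
Finally, \(\norm{\bP-\bP'}_F^2=2r-2\Tr(\bP\bP')\).
\end{proof}

\section{Gap-Free Muon Orthogonalization}\label{app:call}

\begin{proposition}\label{prop:svd}
If \(\bM:\Omega\to\R^{d_1\times q}\) has degree at most \(k\), then \(\E_{x,a}\,\mathsf d(\bM(x),\bM(x^a))\le Ckq^2/\sqrt n\).
\end{proposition}

\begin{proof}
Along convergent sequences of matrices, minimizing SVDs converge on a subsequence to SVDs of the limits. So \(\mathsf d\) is lower semicontinuous. After adding an arbitrarily small generic constant matrix, we may assume that every \(\bM(x)\) has distinct positive singular values \(\sigma_j=\sigma_j(x)\). Put \(\tau_j=\sigma_j^2\), \(\bB=\bM^\top\bM\) and \(e_{x,j}=u_jv_j^\top\). For each \(x\), the matrices \(e_{x,j}\) are orthonormal. Let \(\vartheta=\arccos m_a(x,j)\), viewed as a function of a uniform triple \((x,j,a)\).

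\emph{Large angles.} Take \(f_b(x,j)=\sigma_j^{1/2}\tau_j^{b-1}\). This is a rescaled Vandermonde matrix, so it is invertible. Moreover \(\sum_jf_bf_{b'}e_{x,j}=\bM\bB^{b+b'-2}\) has degree at most \(4qk\). Since \(1-\cos(\pi/4)>1/4\), Lemma~\ref{lem:frames} gives
\begin{equation}\label{eq:large}
\Pr\{\vartheta\ge\pi/4\}\le64qk/\sqrt n .
\end{equation}

\emph{Small angles.} Let \(\bZ\) be a standard Gaussian matrix, and set \(\tilde e_{x,j}=\sign(\ip\bZ{e_{x,j}})\,e_{x,j}\). Almost surely none of these signs is zero. Define
\[
g(\tau)=\det(\tau\bI-\bB),\qquad h(\tau)=g'(\tau)\,\ip{\bZ}{\bM\adj(\tau\bI-\bB)}.
\]
As \(\adj(\tau_j\bI-\bB)=g'(\tau_j)v_jv_j^\top\), we have \(h(\tau_j)=g'(\tau_j)^2\sigma_j\ip\bZ{e_{x,j}}\). The choice \(f_b(x,j)=(\sigma_j|h(\tau_j)|)^{1/2}\tau_j^{b-1}\) is again invertible, and
\[
\sum_jf_bf_{b'}\,\tilde e_{x,j}=\bM\,h(\bB)\,\bB^{b+b'-2}.
\]
The right side is a polynomial in the entries of \(\bM\) of degree at most \(1+(4q-3)+(4q-4)\). Thus Lemma~\ref{lem:frames} applies to \(\tilde e\) with \(\delta=8qk\).

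Fix a triple with \(\vartheta<\pi/4\), and let \(l\) attain the maximum in \(m_a(x,j)\). By Bessel's inequality, \(|\ip{e_{x,j}}{e_{x^a,l'}}|<1/\sqrt2\) for \(l'\ne l\). The hyperplane \(\bZ^\perp\) separates \(e_{x,j}\) from \(e_{x^a,l}\) with probability \(\vartheta/\pi\). In that event, all inner products \(\ip{\tilde e_{x,j}}{\tilde e_{x^a,l'}}\) are below \(1/\sqrt2\), including the one with \(l'=l\). Averaging the lemma over \(\bZ\) gives
\begin{equation}\label{eq:small}
\E\big[\vartheta\,\mathbf 1\{\vartheta<\pi/4\}\big]\le128\pi qk/\sqrt n .
\end{equation}

For fixed \((x,a)\), Bessel's inequality also shows that the pairs \((j,l)\) at angle less than \(\pi/4\) form a partial matching. Extend it to a permutation. A matched index contributes at most \(\vartheta\) to \(\mathsf d\), and any other index contributes at most \(2\). Now sum \eqref{eq:large} and \eqref{eq:small} over the \(q\) indices.
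\end{proof}

We record the case of one column. If a nowhere vanishing vector function has degree at most \(k\), its direction \(\nu(x)\) satisfies
\begin{equation}\label{eq:vector}
\E_{x,a}\norm{\nu(x)-\nu(x^a)}\le Ck/\sqrt n .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The first bound is Proposition~\ref{prop:svd} with \(k=1\). For matrices of full column rank, \(\msign(\bM)=\sum_ju_jv_j^\top\) in every SVD. Each difference in the definition of \(\mathsf d\) has rank at most two, so \(\norm{\msign(\bM)-\msign(\bM')}_*\le\sqrt2\,\mathsf d(\bM,\bM')\). Apply this to \(\binom{\bM}{\sqrt\lambda\bI}\), which has the form \eqref{eq:sum} and full column rank. The top block of its sign is \(\Orth_\lambda(\bM)\), and deleting rows does not increase the nuclear norm. As \(\lambda\downarrow0\), \(\Orth_\lambda\) converges pointwise and boundedly to \(\msign\), including at rank-deficient matrices.
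\end{proof}

Call an odd function \(\psi\) on \([-\Gamma,\Gamma]\) a \emph{\(\gamma\)-soft sign} if on \([0,\Gamma]\) it is nondecreasing, concave and at most \(\min\{1,s/\gamma\}\). Let \(\bP_t(\bM)\) be the orthogonal projection onto the range of \(\binom{\bM}{t\bI}\), and let
\[
\cT(\gamma,\Gamma)=\{2^l\gamma:\ l=0,1,\dots,\ 2^l\gamma\le\max(\gamma,\Gamma)\}.
\]

\begin{lemma}\label{lem:scales}
If \(\psi\) is a \(\gamma\)-soft sign on \([-\Gamma,\Gamma]\) and \(\norm\bM_2,\norm{\bM'}_2\le\Gamma\), then
\[
\norm{\psi[\bM]-\psi[\bM']}_F^2\le100\sum_{t\in\cT(\gamma,\Gamma)}\norm{\bP_t(\bM)-\bP_t(\bM')}_F^2 .
\]
Also \(\norm{\psi[\bM]-\psi[\bM']}_F\le\norm{\bM-\bM'}_F/\gamma\).
\end{lemma}

\begin{proof}
Let \(|s'|\le|s|\le\Gamma\) with \(s\ne0\). Then \(|\psi(s)-\psi(s')|\le2|s-s'|\,\psi(|s|)/|s|\). This follows from concavity if the signs agree, and from \(|s-s'|\ge|s|\) otherwise. Choose \(t\in\cT(\gamma,\Gamma)\) with \(t\le\max(\gamma,|s|)<2t\), and put \(g_t(s)=t/(s-\mathrm it)\). Then
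\begin{equation}\label{eq:scalar}
|\psi(s)-\psi(s')|^2\le\frac{4(s-s')^2}{t^2}\le\frac{100\,t^2(s-s')^2}{(s^2+t^2)(s'^2+t^2)}=100\,|g_t(s)-g_t(s')|^2 .
\end{equation}
Let \(\bA=\big(\begin{smallmatrix}0&\bM\\\bM^\top&0\end{smallmatrix}\big)\) be the dilation of \(\bM\), with orthonormal eigenpairs \((s_j,y_j)\). Define \(\bA'\) likewise. For every function \(g\),
\begin{equation}\label{eq:doi}
\norm{g(\bA)-g(\bA')}_F^2=\sum_{j,l}|g(s_j)-g(s_l')|^2\ip{y_j}{y_l'}^2 .
\end{equation}
The matrix \(\psi(\bA)\) is the dilation of \(\psi[\bM]\). Since \(\psi\) is \(1/\gamma\)-Lipschitz, \eqref{eq:doi} gives the second claim. For the first, put \(h_t(s)=ts/(s^2+t^2)\). Then \(g_t(s)=h_t(s)+\mathrm it^2/(s^2+t^2)\), while
\[
\bP_t(\bM)=\begin{pmatrix}\bI-t^2(\bM\bM^\top+t^2\bI)^{-1}&h_t[\bM]\\h_t[\bM]^\top&t^2(\bM^\top\bM+t^2\bI)^{-1}\end{pmatrix}.
\]
Block by block, \(\norm{g_t(\bA)-g_t(\bA')}_F=\norm{\bP_t(\bM)-\bP_t(\bM')}_F\). Bound the right side of \eqref{eq:scalar} by its sum over \(t\), and apply \eqref{eq:doi}.
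\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Almost sure hypotheses on \(\bM\) hold almost surely at all vertices of the cube. Primes denote values at \(x^a\).

(i) The function \(s/\sqrt{s^2+\lambda}\) is a \(\sqrt\lambda\)-soft sign. By Lemma~\ref{lem:subspace}, each scale in Lemma~\ref{lem:scales} contributes at most \(800q/\sqrt n\) on average. There are at most \(C\log(2+\Gamma/\sqrt\lambda)\) scales. The bound \(Cq/\sqrt n\) follows from Theorem~\ref{thm:exact}.

(ii) Let \(y=(\vecop\bM,\epsilon_{\rm ns})\), \(\nu=y/\norm y\) and \(\bY=\bM/\norm y\). The matrix \(\binom{\bM}{t\,y\otimes\bI_q}\) has degree at most one and \(q\) independent columns. Let \(\wt\bP_t\) be the projection onto its range. With the isometry \(\bV=\diag(\bI,\nu\otimes\bI_q)\), we have \(\bP_t(\bY)=\bV^\top\wt\bP_t\bV\). Therefore
\[
\norm{\bP_t(\bY)-\bP_t(\bY')}_F\le\norm{\wt\bP_t-\wt\bP_t'}_F+2\sqrt q\,\norm{\nu-\nu'} .
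\]
By Lemma~\ref{lem:subspace} and \eqref{eq:vector}, the mean square of the left side is at most \(Cq/\sqrt n\).

Now \(\Orth^J_{\rm NS}(\bM)=\psi_J[\kappa\bY]\), where \(1/\kappa=(\norm\bM_F+\epsilon_{\rm ns})/\norm y\ge1\) is a \(\sqrt2\)-Lipschitz function of \(\nu\). The function \(\psi_J\) is a composition of increasing concave self-maps of \([0,1]\). Hence \(s\mapsto\psi_J(\kappa s)\) is a \((2/3)^J\)-soft sign on \([-1,1]\) for each \(\kappa\le1\). Lemma~\ref{lem:scales}, applied at each pair \((x,a)\), gives
\[
\E_{x,a}\norm{\psi_J[\kappa\bY]-\psi_J[\kappa\bY']}_F^2\le CJq/\sqrt n .
\]
By concavity,
\[
\norm{\psi_J[\kappa\bY']-\psi_J[\kappa'\bY']}_F\le\sqrt q\,\frac{|\kappa-\kappa'|}{\max(\kappa,\kappa')}\le\sqrt{2q}\,\norm{\nu-\nu'}.
\]
A second use of \eqref{eq:vector} completes (ii).

(iii) We use a counting argument of L\"uck~\cite{luck}. Rescale so that \(h=1\), and put \(L=\log(2+\Gamma)\). Up to sign, the product of the nonzero \(\sigma_j^2\) is a nonzero coefficient of the characteristic polynomial of the integer matrix \(\bM^\top\bM\). So it is at least one. For \(u>0\), at most \(qL/u\) nonzero singular values can therefore lie below \(\gamma=e^{-u}\). The soft sign \(\psi(s)=\max\{-1,\min\{1,s/\gamma\}\}\) thus satisfies \(\norm{\msign(\bM)-\psi[\bM]}_F^2\le qL/u\). Arguing as in (i), we get \(\cS(\msign)\le C(L+u)/\sqrt n+CL/u\). Take \(u=(L\sqrt n)^{1/2}\), and use \(\cS\le4\) if \(L>\sqrt n\).
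\end{proof}

\section{Finite-Horizon Stability and Generalization}\label{app:horizon}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Condition on the algorithmic randomness, on the samples outside \(\cJ\), and on two copies of each sample in \(\cJ\). The run becomes a function on a cube of dimension \(|\cJ|\). Call a vertex \emph{good} if the event in Condition~\ref{cond} holds there. Before conditioning, \(x\) or \(x^a\) is bad with probability at most \(2\alpha\). Two outputs differ by at most \(2\rho\), which accounts for the terms in \(\alpha\). It remains to treat pairs of good vertices.

\emph{Step 1: a rational surrogate.} Let \(m=\lceil T\Lambda+\log n\rceil\) and \(\cT=\cT(\gamma,2\Gamma)\). Define
\[
\pi(u)=\prod_{t\in\cT}(t+u)^{2m},\qquad \varphi(u)=\frac{\pi(u)-\pi(-u)}{\pi(u)+\pi(-u)}=\frac{u\,\pi_1(u^2)}{\pi_2(u^2)} .
\]
The polynomials \(\pi_1,\pi_2\) have degree at most \(k:=m|\cT|\le C\cL\), and \(\pi_2>0\) on \([0,\infty)\). Also \(|\varphi|\le1\) on \(\R\). Each \(u\in[\gamma,2\Gamma]\) lies in \([t,2t)\) for some \(t\in\cT\). Hence \(\pi(-u)/\pi(u)\le9^{-m}\) and \(|1-\varphi(u)|\le e^{-m}\) on that interval.

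The surrogate run, marked by tildes, uses \(\varphi[\cdot]\) in place of \(\msign\) in \eqref{eq:alg}. In case (a) it also replaces each per-sample gradient by its approximant of degree at most \(Am\). It is defined at every vertex and stays in \(\mathbb B\). We write \(\wt\bM\) for its stacked matrices.

Fix a good vertex. Define
\[
o_t=(1+\eta L_g/\gamma)^t(G_{\max}/\gamma+\sqrt q)e^{-m},\qquad \varepsilon_t=\eta\sum_{u<t}o_u .
\]
Then \(o_t=(L_g\varepsilon_t+G_{\max}e^{-m})/\gamma+\sqrt qe^{-m}\), and \(o_t\le e^{T\Lambda-m}\le1/n\) for \(t<T\). We claim that corresponding models of the two runs are within Frobenius distance \(\varepsilon_t\) after \(t\) local steps, counted across rounds.

Assume this up to \(t\). Momenta are convex combinations of \(\bM^0\) and past gradients, so the next momenta differ by at most \(L_g\varepsilon_t+G_{\max}e^{-m}\le\gamma\). The singular values of \(\wt\bM\) then lie in \([\gamma,2\Gamma]\). On both stacked matrices, \(\msign\) agrees with the soft sign \(\psi(s)=\max\{-1,\min\{1,s/\gamma\}\}\). By the second part of Lemma~\ref{lem:scales} and the accuracy of \(\varphi\), the two directions differ by at most \(o_t\). Server averaging preserves these bounds, so the claim follows by induction. In particular, at good vertices,
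\begin{equation}\label{eq:close}
\norm{\msign(\wh\bM)-\psi[\wt\bM]}_F\le\frac1n\ \text{ at every call},\qquad\norm{\Xout-\wt\bX_{\rm out}}_F\le\frac{\eta T}n .
\end{equation}

\emph{Step 2: case (a).} Say that a function has rational degree at most \(\delta\) if it equals \(\bN/Q\), where \(Q\) is scalar and positive on the cube and \(\bN,Q\) have degree at most \(\delta\). Suppose that a surrogate model and its momentum jointly have rational degree at most \(\delta\), where \(\delta\ge1\).

Selecting one of two copies of a sample costs one factor \((1\pm x_a)/2\). So the next momentum and \(\wt\bM\) have rational degree at most \(2Am\delta\), with denominator \(Q_1=Q^{Am}\). We have \(\varphi[\wt\bM]=\bU\adj(\bV)/\det\bV\), where
\[
\bU=Q_1^{2k}\,\wt\bM\,\pi_1(\wt\bM^\top\wt\bM),\qquad \bV=Q_1^{2k}\,\pi_2(\wt\bM^\top\wt\bM)\succ0
\]
have degree at most \(4kAm\delta\). Since \(\bV\) is \(q\times q\), the new state has rational degree at most \(b\delta\), where \(b=6qkAm\le CAq\cL^2\). Server averaging multiplies the rational degree by at most \(K\). Thus every \(\wt\bM\) has rational degree at most \(2AmK^{R-1}b^{T-1}\), and \(\wt\bX_{\rm out}\) has rational degree at most \(K^Rb^T\).

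If \(\wt\bM=\bN/Q\), then \(\bP_t(\wt\bM)\) projects onto the range of \(\binom{\bN}{tQ\bI}\). Apply Lemma~\ref{lem:scales} at good pairs, and Lemma~\ref{lem:subspace} on the whole cube. With \eqref{eq:close}, this gives at each call
\[
\E_{x,a}\Big[\mathbf 1\{x,x^a\text{ good}\}\norm{\bO(x)-\bO(x^a)}_F^2\Big]\le\frac{Cq\,|\cT|\,AmK^{R-1}b^{T-1}}{\sqrt{|\cJ|}} .
\]
Since \(\Xout-\bX^0\) is \(-\eta T\) times the average of the \(TK\) directions, \eqref{eq:second} follows.

For \eqref{eq:first}, write \(\wt\bX_{\rm out}-\bX^0=\bN/Q\), and let \(\nu=(\nu_1,\nu_2)\) be the direction of \((\vecop\bN,\rho Q)\). Then \(\vecop(\bN/Q)=\rho\nu_1/\nu_2\), and \(\nu_2\ge1/\sqrt2\) because \(\norm{\bN/Q}_F\le\rho\). Two surrogate outputs therefore differ by at most \(C\rho\norm{\nu-\nu'}\). Apply \eqref{eq:vector} with degree \(K^Rb^T\), and then \eqref{eq:close}.

\emph{Step 3: case (b).} The \emph{order} of a matrix function \(\bF\) is the least \(r\) such that \(\bF=\bD-\bC\bL^{-1}\bB\), where all four blocks have degree at most one and \(\bL\) is \(r\times r\) and invertible on the cube. Functions of degree at most one have order zero. Transposition, addition of a constant and multiplication by constant matrices do not increase the order. The order is subadditive under sums, by taking \(\bL\) block diagonal. By the quotient formula for Schur complements, taking the Schur complement of an invertible \(l\times l\) block increases it by at most \(l\).

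The matrices \(\bF\bF'\) and \(\bF^{-1}\) are the Schur complements of the upper left blocks of
\[
\begin{pmatrix}-\bI&\bF'\\\bF&0\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}-\bF&\bI\\\bI&0\end{pmatrix}.
\]
All matrices in the surrogate run have at most \(2d\) rows and columns. So \(\mathsf s(\bF)=1+\operatorname{order}(\bF)/(2d)\) is subadditive under sums and products, and grows by at most one under inversion. Horner's rule gives \(\mathsf s(\varphi[\wt\bM])\le6k\,\mathsf s(\wt\bM)\). If the model and momentum both have \(\mathsf s\le u\), then the next momentum has \(\mathsf s\le2su\) and the next model has \(\mathsf s\le13ksu\). Averaging costs a factor \(K\). Hence \(\bY=(\wt\bX_{\rm out}-\bX^0)/(\eta T)\) has order \(r\) with \(r+q\le2dK^R(13ks)^T\).

Write \(\bY=\bD-\bC\bL^{-1}\bB\). For \(v>0\), the matrices
\[
\begin{pmatrix}v\bL&v\bB\\\bC&\bD\\0&\bI_q\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\bI_r&0\\\bC\bL^{-1}/v&\bY\\0&\bI_q\end{pmatrix}
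\]
have the same range. As \(v\to\infty\), the projection onto it tends to \(\bI_r\oplus\bP_1(\bY)\). The first matrix has degree at most one, so Lemma~\ref{lem:subspace} gives \(\E_{x,a}\norm{\bP_1(\bY)-\bP_1(\bY')}_F^2\le8(r+q)/\sqrt{|\cJ|}\). Since \(\norm\bY_2\le1\), Lemma~\ref{lem:scales} applies with the identity function and \(\gamma=\Gamma=1\). It yields \(\E_{x,a}\norm{\bY-\bY'}_F^2\le800(r+q)/\sqrt{|\cJ|}\). Together with \eqref{eq:close}, this proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Suppose that numbers \(y_a\) and \(u,v\ge0\) satisfy \(\sum_{a\in\cJ}y_a\le u\sqrt{|\cJ|}+v|\cJ|\) for all \(\cJ\). Integrate this over the level sets \(\{a:w_a>t\}\). With the weights \(w_{(j)}\) in decreasing order, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weights}
\sum_aw_ay_a\le u\sum_jw_{(j)}\big(\sqrt j-\sqrt{j-1}\big)+v\le u/\sqrt{\bar n}+v .
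\end{equation}
The identity \(\E\Phi=\sum_aw_a\E[\ell(\Xout^{(a)},z_a)-\ell(\Xout,z_a)]\), together with \eqref{eq:first} and \eqref{eq:weights}, gives the bound on \(|\E\Phi|\).

For the second moment we follow \cite{bkz}. Let \(\varepsilon_a^2=\E\norm{\Xout-\Xout^{(a)}}_F^2\). For \(a=(i,j)\), let \(g_a\) be the expectation of \(F_i(\Xout^{(a)})-\ell(\Xout^{(a)},z_a)\) over the replacement sample. Then \(|g_a|\le B_\ell\), and
\[
\Big\lVert\Phi-\sum_aw_ag_a\Big\rVert_{L^2}\le2L_\ell\sum_aw_a\varepsilon_a .
\]
The operators \(Q_a=I-\E_{z_a}\) are commuting orthogonal projections. They satisfy \(Q_ag_a=g_a\), and \(\norm{Q_bg_a}_{L^2}\le2L_\ell\varepsilon_b\) for \(b\ne a\). Hence \(\E g_ag_b=\E[(Q_bg_a)(Q_ag_b)]\le4L_\ell^2\varepsilon_a\varepsilon_b\) for \(b\ne a\). It follows that \(\norm\Phi_{L^2}\le B_\ell/\sqrt{n_{\rm eff}}+4L_\ell\sum_aw_a\varepsilon_a\). Square this, and use Jensen's inequality, \eqref{eq:second} and \eqref{eq:weights}.
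\end{proof}

\begin{proof}[Proof of the first claim in Remark~\ref{rem:analytic}]
Let \(\phi\) map the unit disc conformally onto the strip \(\{|\operatorname{Im}\zeta|<r_0/(\eta T)\}\), with \(\phi(0)=0\) and \(\phi(u_0)=1\) for some \(u_0\in(0,1)\). For \(\bX\in\mathbb B\), the function \(u\mapsto\nabla\ell(\bX^0+\phi(u)(\bX-\bX^0),z)\) is holomorphic and bounded by \(G_{\max}\). Its \(k\)-th Taylor coefficient has norm at most \(G_{\max}\) and is a polynomial of degree at most \(k\) in \(\bX\). Truncating at degree \(Am\) and setting \(u=u_0\) leaves an error of at most \(G_{\max}u_0^{Am}/(1-u_0)\). This is at most \(G_{\max}e^{-m}\) once \(A\) is large in terms of \(u_0\).
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may replace \(k\) by \(\min\{k,\lfloor\sqrt n\rfloor\}\). Let \(s=\sum_ax_a\), with \(x\) uniform on \(\Omega\). Assume first that \(k\ge k_0\), a large universal constant. Let \(\bB\) be the adjacency matrix of the path on \(k\) vertices. For a small universal \(\theta>0\), put \(\bD=\diag(\theta,\theta^2,\dots,\theta^k)\) and
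\[
\bA(s)=\bD\big((1+10s/k)\bI-\bB\big)\bD .
\]
For \(|s|\le k/2000+2\), write \(1+10s/k=2\cos\phi_s\). Then \(|\phi_s-\pi/3|\le0.004\) and \(|\cos\phi_s-\frac12|\le0.003\).

\emph{Diagonal entries.} Put \(y_l=\sin(l\phi_s)\), and let \(\mathbf e_l\) be the standard basis. For \(1\le j<k\), let \(v=\sum_{l\le j}\theta^{j-l}y_l\mathbf e_l\). The recurrence \(y_{l-1}+y_{l+1}=2y_l\cos\phi_s\) gives
\[
\bA(s)v=\theta^{2j}(y_{j+1}\mathbf e_j-\theta y_j\mathbf e_{j+1}),\qquad\norm{v-y_j\mathbf e_j}\le2\theta .
\]
Suppose that \(|y_jy_{j+1}|\ge0.1\), and set \(\mu=\theta^{2j}y_{j+1}/y_j\). Then \(\norm{(\bA(s)-\mu\bI)v}\le C\theta|\mu|\). So \(\mathbf e_j\) is within \(C\theta\) of the span of the eigenvectors whose eigenvalues are within \(|\mu|/2\) of \(\mu\). These eigenvalues have the sign of \(y_jy_{j+1}\) and modulus at least \(\theta^{2k}/20\). Let \(\psi\) be odd, bounded by one on the spectrum, and at least \(1/2\) at all singular values of size at least \(\theta^{2k}/20\). It may depend on \(s\). For small \(\theta\), we obtain
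\begin{equation}\label{eq:diag}
\sign(y_jy_{j+1})\,\psi[\bA(s)]_{jj}\ge1/4 .
\end{equation}

\emph{Many entries change sign.} Let \(|s|\le k/2000\). The mean value theorem gives \(\Delta=\phi_s-\phi_{s+2}\in[11/k,12/k]\). The indices \(j\) with \(|(2j+1)\Delta-\pi|\le0.1\) form an interval of at least \(k/120-1\) integers in \([1,k)\). Three consecutive phases \((2j+1)\phi_s\) are within \(0.008\) of a progression with step \(2\pi/3\). Hence one of them has \(|\cos((2j+1)\phi_s)|\ge0.85\). For that \(j\), \(\cos((2j+1)\phi_{s+2})\) has the opposite sign and modulus at least \(0.75\). Since
\[
2y_jy_{j+1}=\cos\phi_s-\cos((2j+1)\phi_s),
\]
the values of \(y_jy_{j+1}\) at \(s\) and \(s+2\) have opposite signs and modulus at least \(0.1\). By \eqref{eq:diag}, the orthogonalized versions of \(\bA(s)\) and \(\bA(s+2)\) are at squared Frobenius distance at least \(ck\).

Let \(\bM\) be the direct sum of \(\lfloor q/k\rfloor\) copies of \(\bA(s)/(13n)\), padded with zeros. Then \(\norm\bM_2\le1\). Since \(k_0\le k\le\sqrt n\), with probability at least \(ck/\sqrt n\) we have \(|s|\le k/2000\) and redrawing \(x_a\) changes \(s\) to \(s+2\). Thus \(\cS(\Orth)\ge ck/\sqrt n\), provided that \(\Orth\) sends singular values of size at least \(\gamma_0=\theta^{2k}/(260n)\) into \([1/2,1]\).

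This holds for \(\msign\), and for \(\Orth_\lambda\) if \(\sqrt\lambda\le\gamma_0\). A Newton--Schulz step does not decrease any value in \([0,1]\), and it multiplies values below \(1/2\) by at least \(11/8\). So the requirement holds for \(\Orth^J_{\rm NS}\) if \(J\ge C\log((1+\sqrt q)/\gamma_0)\).

If \(k<k_0\), take \(\bM=(s-\frac12)\bI_q/(13n)\). Its singular values exceed \(\gamma_0\), and its sign is reversed with probability at least \(c/\sqrt n\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
(i) Let \(m=2\lfloor(q-1)/(2T)\rfloor\). This is an even integer with \(m\ge\max\{2,q/4T\}\). Let the samples be uniform on \(\{0,1\}\), and put \(s=\sum_az_a-\lfloor n/2\rfloor\). For \(1\le t<T\) and \(l\in[m]\), define
\[
b_{t,l}=\sign\Big(s-\sum_{u<t}D_um^{T-1-u}-lm^{T-1-t}+\tfrac12\Big),\qquad D_t=\sum_{l=1}^m\frac{1+b_{t,l}}2 .
\]
For the last layer, define
\[
b_{T,l}=\sign\Big(\sum_{j=1}^m(-1)^{j-1}\frac{1+b_{T-1,j}}2-\frac12\Big).
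\]
All arguments of these signs have modulus at least \(1/2\). If \(0\le s<m^{T-1}\), then the \(D_t\) are the base-\(m\) digits of \(s\), and each \(b_{T,l}\) records the parity of \(s\).

We now make Muon compute these signs. The loss depends only on the diagonal of a \(q\times q\) matrix, so \(\msign\) acts entrywise on the diagonal. Name \(Tm\) of the diagonal entries \(y_{t,l}\) and the others \(\tau_1,\tau_2,\dots\). Set
\[
\ell=-\sum_j\tau_j-\sum_{t=1}^T\epsilon^t\sum_{l=1}^my_{t,l}\big(W(\tau_1-t+1)+g_{t,l}\big).
\]
Here \(g_{t,l}\) is the argument of the sign defining \(b_{t,l}\), with \(s\) replaced by \(nz-\lfloor n/2\rfloor\) and each \(b_{u,j}\), \(u<t\), replaced by \(y_{u,j}+2u-t\). It is affine, so \(\ell\) is quadratic. Choose \(W=(nq^T)^C\) so that the coefficients of all \(g_{t,l}\), and their values on \(\mathbb B\), have modulus at most \(W-1\). Take \(\epsilon=1/(4qT^2W)\).

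On \(\mathbb B\), each \(-\partial\wh F_S/\partial\tau_j\) is within \(1/4\) of one. Likewise, \(-\epsilon^{-t}\partial\wh F_S/\partial y_{t,l}\) is within \(1/4\) of the sample average of \(W(\tau_1-t+1)+g_{t,l}\). Hence \(\tau_1=u-1\) before step \(u\). It follows that \(y_{t,l}\) decreases by one at each step before \(t\), and increases by one at each step after \(t\). By induction on \(t\), it changes by \(b_{t,l}\) at step \(t\), because at that time \(y_{u,j}+2u-t=b_{u,j}\) for all \(u<t\). All singular values of the gradients along the run lie in \([\epsilon^T/4,2]\). Also \(G_{\max}\) and \(L_g\) are at most polynomial in \(q\). This gives the bound on \(\Lambda\).

With probability at least \(c\min\{1,m^{T-1}/\sqrt n\}\), we have \(0\le s\le m^{T-1}-2\) and redrawing \(z_a\) increases \(s\) by one. Then all \(m\) final entries \(y_{T,l}\) change by two. Since \(m\ge\rho^2/(4T^3)\), the claim follows.

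(ii) Let \(\bX=(x_1,x_2,x_3)^\top\), and let the samples be uniform signs with empirical mean \(\bar z\). Fix a smooth cutoff \(\varphi_0\) that equals one near the origin and is supported in the ball of radius \(1/4\). Fix a smooth cutoff \(\varphi_1\) with compact support in \(\{x_1<-1/2\}\) that equals one near the arc \(\{\norm\bX_F=1,\ x_3=0,\ x_1\le-|x_2|\}\). The loss
\[
\ell(\bX,z)=\varphi_0(\bX)(x_1+zx_2)+n^{-2}\varphi_1(\bX)\,x_3\cos\Big(\frac{\pi n}2\Big(1-\frac{x_2}{x_1}\Big)\Big)
\]
and its first two derivatives are bounded uniformly in \(n\). The first step reaches \(-(1,\bar z,0)^\top/\sqrt{1+\bar z^2}\). The gradient there is \(n^{-2}(0,0,\prod_az_a)^\top\). So Condition~\ref{cond} holds with \(\gamma=1/(2n^2)\) and \(\Gamma=2\), and the third coordinate of \(\Xout\) is \(-\prod_az_a\). Redrawing any sample reverses it with probability \(1/2\).
\end{proof}

\section{Limitations and Future Work}

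Our bounds control first and second moments. When \(L_{\Orth}\) is moderate, the \(1/n\) uniform stability and exponential tails of \cite{chang} are stronger, and they do not need analyticity. Like the earlier bounds, Theorem~\ref{thm:horizon} is exponential in \(T\), so it is informative only at short horizons. Proposition~\ref{prop:horizon} shows that this is unavoidable for stability under Assumption~\ref{ass:alg}(a). Our lower bounds concern stability and do not assert a large risk gap.

For the exact sign, Theorem~\ref{thm:horizon} still needs Condition~\ref{cond}, although only through \(\log(1/\gamma)\). Newton--Schulz is treated for a single call with the cubic polynomial, and tuned non-monotone polynomials are not covered. We leave open whether Theorem~\ref{thm:exact} holds with the singular values kept in decreasing order, and whether Theorem~\ref{thm:soft} has a nuclear-norm version.

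\end{document}
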